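# A Short Proof of Sub-linear Time Recovery in Stochastic Threshold Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In stochastic threshold group testing, a pool tests positive if it holds at least $u$ defective items, negative if it holds at most $\ell<u$, and at random otherwise. Reisizadeh, Abdalla and Pedarsani stated that $K$ defectives among $n$ items can be recovered from $\Theta(\sqrt{u}K\log^3 n)$ non-adaptive tests in time $\mathcal{O}(u^{3/2}K\log^4 n)$, when $K$ grows, $K=\mathcal{O}(n^\beta)$ with $\beta<1$, and $u=o(K)$. We prove this guarantee with a simpler scheme, whose analysis needs only Chebyshev's inequality and the union bound. The bounds also improve. For any known $u<K$ and any fixed $\alpha>0$, the scheme uses $\mathcal{O}(\sqrt{u}K\log^2 n\log\log n)$ tests, decodes in time linear in the number of tests, and recovers each fixed defective set with probability at least $1-n^{-\alpha}$. The decoder stores $n$ short words in place of a table with $\binom{n}{u}$ columns.**

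## I. Introduction

Group testing locates $K$ defective items in a population of $n$ by testing pools of items. In the classical model, one defective is enough to make a pool positive. In the threshold model of Damaschke [2], a positive result is guaranteed only with $u$ or more defectives, and a negative result only with $\ell$ or fewer. Chan et al. [3] introduced the stochastic version, in which the remaining pools give random results. For this version, the main theorem of Reisizadeh, Abdalla and Pedarsani [1] gives a number of tests and a decoding time that are both linear in $K$ and poly-logarithmic in $n$, for a given $u$.

### A. Our Contributions

We give a short, self-contained proof of the guarantee in [1, Theorem 1], covering its whole range of parameters and constants. We do so by changing the scheme, and we make no claim about the particular test matrix of [1].

The scheme of [1] recovers $u$ defectives at once from the product of their signatures. Its analysis must therefore distinguish $\binom{n}{u}$ such products. It also checks candidates against random permutations, applies a Poisson approximation, and removes the noise from every test.

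Our scheme recovers one defective at a time. If $u-1$ defectives are present in every pool of a bundle, then one further defective controls all the results and can spell out its own index. A random check word follows the index. The check word of a non-defective item has no effect on any result, so a false index is rejected with high probability, however it arose. We thus never have to analyze the bundles that fail, whether through a wrong number of defectives or through noise.

The proof consists of two short lemmas. For known $u<K$ and error probability $n^{-\alpha}$, with $\alpha$ fixed, both the number of tests and the decoding time are $\mathcal{O}(\sqrt{u}K\log^2 n\log\log n)$.

### B. Related Work

The ingredients of the scheme come from three sources.

- Bundles of tests that spell out an index, and decoding of singletons only, are taken from SAFFRON [4]; see also GROTESQUE [5]. The rejection of false indices by an independent random check is the argument of [4, Lemma 3.1], which [1] also adapts.
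- Adding a random *reference group* to each pool, to bring it to the edge of a threshold, is due to Chan et al. [3]. Their decoder estimates which reference groups have exactly $\ell$ defectives and then examines every item. Ours does neither.
- Repeating a test and multiplying the results is taken from [1].

What we add is the combination, in which a single check makes all other error detection unnecessary.

Fewer tests suffice if slower decoding is allowed. For $\ell=o(K)$ and error probability $\epsilon$, the scheme of [3] uses $\mathcal{O}(\log(1/\epsilon)\sqrt{\ell}K\log n)$ tests. Cheng, Jaggi and Zhou [6] treat general monotone test functions, and obtain $\mathcal{O}(K\log n)$ tests for a threshold without a gap ($\ell=u-1$). Both decoders examine all $n$ items. For constant $u$ and no gap, Coja-Oghlan et al. [7] obtain sharper constants with a polynomial-time decoder. Bui et al. [8], [9] decode in sub-linear time when there is no gap, with a number of tests at least quadratic in $K$. Both [7] and [9] point to the look-up table as a drawback of [1]. We know of no other proof of the guarantee of [1].

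### C. Notation

We write $[n]=\{1,\dots,n\}$. The symbols $\log$ and $\ln$ denote the binary and natural logarithms. The $k$th entry of a vector $\mathbf{b}_j$ is $b_{j,k}$, and $[\mathbf{a};\mathbf{b}]$ is the concatenation of $\mathbf{a}$ and $\mathbf{b}$.

## II. Problem Statement

Let $0\le\ell<u<K\le n$ be known integers, and let $D\subseteq[n]$ be a fixed, unknown set of $K$ defectives. A test on a pool $P\subseteq[n]$ returns

$$
y=\begin{cases}0, & \text{if } |P\cap D|\le \ell,\\ 1, & \text{if } |P\cap D|\ge u,\\ \xi, & \text{otherwise,}\end{cases}\tag{1}
$$

where each test has its own independent fair coin $\xi\in\{0,1\}$.

All pools are chosen in advance, and the decoder must output $D$ exactly. Probabilities are over the random design and the coins. As in [1], the design is prepared off-line, and the decoder has random access to the stored part of it.

## III. Main Results

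We first describe the scheme and prove the two lemmas. We then derive Theorem 1, and from it the statement of [1].

### A. Singleton-Only Algorithm for Threshold Group Testing

Given a target error probability $\delta\in(0,1)$, set

$$
\begin{aligned}
M&=\lceil 40\sqrt{u}\,K\ln(2K/\delta)\rceil, & s&=\lceil\log(2M/\delta)\rceil,\\
h&=\lceil\log n\rceil+s, & r&=\lceil\log(2h)\rceil .
\end{aligned}\tag{2}
$$

All random choices below are independent.

*Signatures.* Item $j$ receives a uniformly random *check word* $\mathbf{c}_j\in\{0,1\}^s$. Its *signature* is

$$
\mathbf{b}_j=[\,\mathrm{bin}(j-1);\ \mathbf{c}_j\,]\in\{0,1\}^h,
$$

where $\mathrm{bin}(\cdot)$ is the binary expansion with $\lceil\log n\rceil$ digits.

*Tests.* There are $M$ bundles. For bundle $i$, draw a set $R_i$ containing each item with probability $u/K$, and a set $S_i$ containing each item with probability $1/K$. Form the $h$ pools

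$$
P_{i,k}=(R_i\setminus S_i)\cup\{j\in S_i:\ b_{j,k}=1\},\qquad k\in[h].\tag{3}
$$

Test each pool $r$ times, and let $z_{i,k}$ be the product of the $r$ results. Bundle $i$ thus yields a word $\mathbf{z}_i\in\{0,1\}^h$.

*Decoding.* For each $i$, read the first $\lceil\log n\rceil$ bits of $\mathbf{z}_i$ as a number $j-1$. If $j\le n$ and the remaining bits equal $\mathbf{c}_j$, declare $j$ defective. Output the set of declared items.

**Lemma 1.** *The probability that some non-defective item is declared is at most $M2^{-s}$.*

*Proof:* Condition on all the sets $R_i,S_i$, all the coins, and the check words of the defectives. This fixes every set $P_{i,k}\cap D$, and hence every word $\mathbf{z}_i$. The check words of the non-defectives are still uniform. Each $\mathbf{z}_i$ names at most one item, and if that item is non-defective, its check word matches with probability $2^{-s}$. A union bound over the $M$ bundles gives the claim. ■

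**Lemma 2.** *Fix any values of the check words. For every $j\in D$ and $i\in[M]$,*

$$
\Pr[\mathbf{z}_i=\mathbf{b}_j]\ \ge\ \frac{1}{40\sqrt{u}\,K}.
$$

*Proof:* Let $X=|R_i\cap(D\setminus\{j\})|$, and consider the independent events

$$
E_1=\{S_i\cap D=\{j\}\},\qquad E_2=\{X=u-1\}.
$$

If both occur, then (3) gives $|P_{i,k}\cap D|=u-1+b_{j,k}$ for every $k$. Where $b_{j,k}=1$, all $r$ results are positive, so $z_{i,k}=1$. Where $b_{j,k}=0$, each result is independently negative with probability at least $1/2$, so $z_{i,k}=1$ with probability at most $2^{-r}$. Hence

$$
\Pr[\mathbf{z}_i=\mathbf{b}_j\mid E_1\cap E_2]\ \ge\ 1-h2^{-r}\ \ge\ \tfrac12 .
$$

It remains to bound the probabilities of the two events. For the first,

$$
\Pr[E_1]=\frac1K\Big(1-\frac1K\Big)^{K-1}\ge\frac1{eK}.
$$

For the second, $X$ is binomial with parameters $K-1$ and $u/K$. For $1\le v\le K-1$, the ratio

$$
\frac{\Pr[X=v]}{\Pr[X=v-1]}=\frac{(K-v)\,u}{v\,(K-u)}
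$$

is greater than $1$ for $v<u$ and at most $1$ for $v\ge u$. So $u-1$ is a most likely value of $X$. The variance of $X$ is at most $u$, so by Chebyshev's inequality $X$ lies within $2\sqrt{u}$ of its mean with probability at least $3/4$. That range contains at most $4\sqrt{u}+1\le5\sqrt{u}$ integers. Therefore $\Pr[E_2]\ge 3/(20\sqrt{u})$.

The product of the three bounds is $3/(40e\sqrt{u}K)$, and $3>e$. ■

**Example 1.** Take $n=8$, $D=\{2,5,7\}$, $\ell=0$, $u=2$ and, for illustration, $s=2$. Suppose that $\mathbf{c}_5=(1,0)$, so that $\mathbf{b}_5=(1,0,0,1,0)$. In a bundle with $R_i=\{1,2,6\}$ and $S_i=\{3,5\}$, the five pools hold $2,1,1,2,1$ defectives. If each pool with one defective tests negative at least once, then $\mathbf{z}_i=\mathbf{b}_5$ and item $5$ is declared. If the third pool instead tests positive all $r$ times, the word names item $6$. That item is declared only if $\mathbf{c}_6$, which influenced no result, happens to equal the last two bits.

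### B. Analysis

**Theorem 1.** *Let $0\le\ell<u<K\le n$ and $0<\delta<1$. The scheme above uses $t=Mhr$ non-adaptive tests and decodes in time $\mathcal{O}(t)$. For every fixed set $D$ of size $K$, it outputs $D$ with probability at least $1-\delta$. If $\delta=n^{-\alpha}$ for a constant $\alpha>0$, then*

$$
t=\mathcal{O}\big(\sqrt{u}\,K\log^2 n\,\log\log n\big),
$$

*where the implied constant depends only on $\alpha$.*

*Proof:* By Lemma 1 and (2), a non-defective is declared with probability at most $\delta/2$.

A defective $j$ is declared whenever some $\mathbf{z}_i$ equals $\mathbf{b}_j$. Given the check words, the bundles are independent. By Lemma 2 and (2), the probability that some defective is missed is therefore at most

$$
K\Big(1-\frac{1}{40\sqrt{u}K}\Big)^{M}\le K\exp\Big(-\frac{M}{40\sqrt{u}K}\Big)\le\frac{\delta}{2}.
$$

The total error probability is at most $\delta$.

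The decoder spends time $\mathcal{O}(hr)$ per bundle to form $\mathbf{z}_i$. It spends a further $\mathcal{O}(h)$ to compare one check word and, if it matches, to insert the index in a binary trie, which removes duplicates. The total time is $\mathcal{O}(Mhr)$.

Finally, for $\delta=n^{-\alpha}$, (2) gives $M=\mathcal{O}(\sqrt{u}K\log n)$, $h=\mathcal{O}(\log n)$ and $r=\mathcal{O}(\log\log n)$. ■

We now recover the statement of [1]. As in the abstract and proof of that paper, we read its decoding complexity as an upper bound.

**Corollary 1** (the guarantee of [1, Theorem 1]). *Fix $0<\beta<1$ and positive constants $c_p,c_r,c_u,\alpha$. Let $K\in\mathcal{O}(n^\beta)\cap\omega(1)$ and $\ell<u=o(K)$. For all large $n$, at most*

$$
t_0=e(c_p+1)c_rc_u\alpha\Big(\frac{2u+c_u}{\sqrt{u}}\Big)K\log^3 n
$$

*non-adaptive tests suffice to recover all $K$ defectives, and no other item, with probability*

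$$
1-\mathcal{O}\Big(K\Big(\frac{1}{n^{\alpha}}+\frac{K\log n}{\sqrt{u}\,n^{c_u}}\Big)+\frac{K\log n}{\sqrt{u}\,n^{c_p(1-\beta)}}+\frac{\sqrt{u}K\log^2 n}{n^{c_r}}\Big)
$$

*and in decoding time $\mathcal{O}(u^{3/2}K\log^4 n)$.*

*Proof:* For large $n$ we have $u<K$, so Theorem 1 applies with $\delta=n^{-\alpha}$. Since $t_0\ge 2ec_rc_u\alpha\sqrt{u}K\log^3 n$, we have $t/t_0=\mathcal{O}(\log\log n/\log n)$, and so $t\le t_0$ for large $n$. The error probability $n^{-\alpha}$ is at most the first error term, $K/n^{\alpha}$. The time $\mathcal{O}(t)$ is within the stated bound. ■

**Remark 1.** The decoder stores only the check words, which take $\mathcal{O}(n\log n)$ bits when $\delta=n^{-\alpha}$. It never consults the sets $R_i$ and $S_i$.

**Remark 2.** The step of [1] that our scheme avoids is also in need of repair. Inequality (7) of [1] bounds by $1/2$ the probability that two different $u$-fold products agree in a given coordinate. The factors are independent Bernoulli variables with parameter $q=2^{-1/u}$. Two products that share $u-1$ factors disagree with probability $q^{u-1}\cdot2q(1-q)=1-q$. They therefore agree with probability $q$, which exceeds $1/2$ for every $u\ge2$. Nothing above relies on that inequality or on any other result of [1].

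## IV. Conclusion

For known $u<K$, adding a reference group to a singleton-only design, with a random check word on each index, recovers any fixed set of $K$ defectives with probability at least $1-n^{-\alpha}$. For fixed $\alpha$, both the number of tests and the decoding time are $\mathcal{O}(\sqrt{u}K\log^2 n\log\log n)$. This implies the guarantee of [1]. The proof has two parts: the check words of non-defectives are independent of the results, and each bundle reveals a given defective with probability at least $1/(40\sqrt{u}K)$.
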